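\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\da}{{\downarrow}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sym}[1]{\mathrm{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\red}[2]{\xrightarrow[#1]{#2}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\safe}{\mathit{safe}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
{\Large\bf Usable Rules in Higher-Order Rewrite Systems:\\[1mm]
A Short Proof under a Pattern Condition}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Usable rules let the static dependency pair method treat a recursion
component of a higher-order rewrite system while orienting only some of the
rules. Suzuki, Kusakari and Blanqui stated that this is sound for finitely
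branching systems. We give a short proof for such systems under a pattern
condition: both sides of the pairs in the component, and of the rules
reachable from them, are higher-order patterns. The other rules may have any
form. The proof sorts the successors of a term without regard to the names of
its variables. Higher-order substitution then comes down to
$\alpha$-conversion, and two structural inductions remain. The published
statement imposes the condition only on the right-hand sides of the pairs. We
show that it is false in that form. An infinite, finitely branching system
refutes it even when the condition is extended to the right-hand sides of the
reachable rules.
\end{abstract}

\section{Introduction}

Higher-order rewrite systems (HRSs) \cite{N91,MN98} rewrite simply-typed
$\lambda$-terms modulo $\beta\eta$. Unlike first-order term rewriting systems
(TRSs), they can express programs that take functions as arguments. The
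following HRS, for instance, keeps every second element of a list and applies
a function to it:
\[R_{\sym{alt}}=\left\{\begin{array}{rcl}
\sym{tl}(\sym{nil})&\to&\sym{nil}\\
\sym{tl}(\sym{cons}(X,L))&\to&L\\
\sym{alt}(\lambda x.F(x),\sym{nil})&\to&\sym{nil}\\
\sym{alt}(\lambda x.F(x),\sym{cons}(X,L))&\to&
 \sym{cons}(F(X),\sym{alt}(\lambda x.F(x),\sym{tl}(L)))
\end{array}\right.\]

Dependency pairs were devised for proving termination of TRSs \cite{AG00},
and a static version for HRSs was given in \cite{KISB09}. The method groups
the recursive calls into components, each of which must be shown non-looping.
For $R_{\sym{alt}}$ there is one:
\[C_{\sym{alt}}=\{\sym{alt}^\sharp(\lambda x.F(x),\sym{cons}(X,L))
 \to\sym{alt}^\sharp(\lambda x.F(x),\sym{tl}(L))\}.\]
In its basic form, the method asks for an ordering in which this pair
decreases and all four rules weakly decrease. With usable rules, the rules for
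$\sym{alt}$ can be left out in exchange for the projections
$\sym{c}(x,y)\to x$ and $\sym{c}(x,y)\to y$.

For TRSs, this refinement is justified in \cite{GTSF06,HM07} by an
interpretation that goes back to Gramlich \cite{G94} and Urbain \cite{U04}. It
replaces a call to an omitted function by a list of its possible results, from
which the projections can select. Suzuki, Kusakari and Blanqui carried the
refinement over to HRSs in their main theorem on usable rules
\cite[Theorem 5.3]{SKB11}. Kop and van Raamsdonk \cite{KR12} and Fuhs and Kop
\cite{FK18,FK19} later used the same interpretation for algebraic functional
systems, without and with meta-variables. There $\beta$-reduction is a
separate step, which the interpretation must also simulate.

This paper simplifies the proof for HRSs. We keep the interpretation and the
plan of the first-order proof, and change how the lists are sorted: the results
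of a term $t$ are compared after abstracting the free variables of $t$ in their
order of occurrence. The interpretation is then well defined modulo
$\alpha$-conversion, and this fact alone settles the one higher-order case of
the argument. The proof in \cite{SKB11} needs three substitution lemmas. The
first of them uses a lexicographic induction involving multisets of types,
together with the substitution theorem of Mayr and Nipkow. We need one
substitution lemma, proved by induction on a pattern, and neither of these
tools.

The statement has to be corrected as well, because \emph{as printed in
\cite{SKB11} it is false}. The definition there declares all rules usable
unless the right-hand sides of the component are patterns. We apply this test
to both sides of the pairs and of the rules reachable from them, and we give
counterexamples showing that neither extension can be omitted in general. No
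other hypothesis is added. The system must be finitely branching, as in
\cite{SKB11}, but it may be infinite, non-left-linear and of any order, and the
omitted rules need not consist of patterns. The conditions themselves are not
new. The one on right-hand sides is used tacitly in the proof of
\cite[Lemma 5.9]{SKB11} and has counterparts in \cite{KR12,FK19}. The one on
left-hand sides is part of the notion of rule in \cite{N91,FK19}.

Sections 2 and 3 recall HRSs and static dependency pairs. Section 4 states the
theorem and contains its whole proof. Section 5 gives the counterexamples, and
Section 6 concludes.

\section{Preliminaries}

Our notation follows \cite{MN98,SKB11}.

\emph{Terms} are simply-typed $\lambda$-terms in $\eta$-long $\beta$-normal
form, taken modulo $\alpha$-equivalence $\equiv$. There are infinitely many
variables of each type. We write $t\da$ for the normal form of $t$, and we
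identify a variable or function symbol with its $\eta$-long form. Every term is
an abstraction $\lambda x.t$ or has basic type and the form $a(\ol{t_n})$,
where the \emph{top symbol} $a$ is a function symbol or a variable. The set of
free variables of $t$ is $FV(t)$. A \emph{renaming} is a type-preserving
permutation of finitely many variables. A term is a \emph{pattern} \cite{M91}
if the arguments of each occurrence of a free variable are distinct bound
variables.

A \emph{rule} $l\to r$ consists of two terms of the same basic type such that
$top(l)$ is a function symbol and $FV(r)\subseteq FV(l)$. An HRS $R$ is a set of
rules. Its steps are $E[l\theta\da]\red{R}{}E[r\theta\da]$, for $l\to r\in R$, a
context $E$ and a substitution $\theta$. We call $t'$ a \emph{successor} of $t$
if $t\red{R}{}t'$, and a \emph{reduct} of $t$ if $t\red{R}{*}t'$. The HRS is
\emph{finitely branching} if every term has finitely many successors.

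A term is \emph{terminating} if it starts no infinite $R$-reduction. Subterms
and reducts of terminating terms are terminating. A term of basic type is
\emph{strongly computable} if it is terminating, and a term $t$ of functional
type is strongly computable if $(t\,u)\da$ is so for every strongly computable
$u$. By Tait's standard argument, strongly computable terms are terminating
(see \cite{KISB09}).

The next fact serves only for the examples.

\begin{proposition}[{\cite[Theorem 3.9]{MN98}}]\label{pr:subst}
Suppose that $s\red{R}{*}t$ and that $X\theta\red{R}{*}X\theta'$ for every
variable $X$. Then $s\theta\da\red{R}{*}t\theta'\da$.
\end{proposition}

\section{Static Dependency Pair Method}

We take the notions of this section from \cite{KISB09,SKB11}.

The top symbols of the left-hand sides of $R$ are \emph{defined}. Each defined
symbol $f$ gets a new copy $f^\sharp$, and $t^\sharp$ is $t$ with its top symbol
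so marked. Symbols that occur in no rule behave like free variables, so adding
them preserves finite branching.

A \emph{static dependency pair} has the form $l^\sharp\to f^\sharp(\ol{r_n})$,
where $l\to r\in R$, $f$ is defined, $f(\ol{r_n})$ is a subterm of $r$, and no
$f(\ol{r_k})\da$ with $k\le n$ lies in the set $\safe(l)$ of
\cite[Definition 3.3]{SKB11}. Variables bound in $r$ may become free in the
pair. The HRS is \emph{plain function-passing} (PFP) if, for every rule
$l\to r$ and subterm $Z(\ol{r_n})$ of $r$ with $Z\in FV(r)$, some
$Z(\ol{r_k})\da$ with $k\le n$ lies in $\safe(l)$. Our proof does not depend on
the definition of $\safe(l)$. For the examples it is enough to know that this
set contains the arguments of $l$ and the variables of basic type that occur in
them below function symbols only, and that its members use only function
symbols occurring in these arguments.

\begin{definition}[Run, chain, component]
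Let $C$ be a set of static dependency pairs of $R$, and let $S$ be an HRS. An
\emph{$S$-run} of $C$ is a sequence of pairs $u_i\to v_i\in C$ and substitutions
$\theta_i$ ($i=0,1,\ldots$) with
$v_i\theta_i\da\red{S}{*}u_{i+1}\theta_{i+1}\da$. A \emph{static dependency
chain} is an $R$-run in which all arguments of all $u_i\theta_i\da$ and
$v_i\theta_i\da$ are strongly computable.

Draw an arc from one pair to another if they form a chain of length two. A
\emph{static recursion component} is the set of nodes of a strongly connected
subgraph. A component $C$ is \emph{non-looping} if it has no infinite chain
that uses each of its pairs infinitely often.
\end{definition}

In a chain, the terms $u_i\theta_i\da$ and $v_i\theta_i\da$ are terminating:
their arguments are, and no rule applies at a marked symbol.

\begin{definition}[Reduction pair]
Two relations $(\gtrsim,>)$ on terms form a \emph{reduction pair} if both are
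closed under substitutions, $\gtrsim$ is closed under contexts, $>$ is
well-founded, and at least one of ${\gtrsim}\cdot{>}$ and ${>}\cdot{\gtrsim}$
is contained in $>$.
\end{definition}

All our examples obtain their reduction pairs from the following observation.

\begin{lemma}\label{lm:pair}
If $C$ has no infinite $S$-run, then some reduction pair satisfies
$S\subseteq{\gtrsim}$ and $C\subseteq{>}$.
\end{lemma}

\begin{proof}
Let $\gtrsim$ be $\red{S}{*}$. Let $s>t$ mean that $s\red{S}{*}u\theta\da$ and
$t\equiv v\theta\da$ for some $u\to v\in C$ and some $\theta$. Both relations
are closed under substitutions by Proposition \ref{pr:subst}, and
${\gtrsim}\cdot{>}\subseteq{>}$. An infinite $>$-sequence would give an
infinite $S$-run.
\end{proof}

\section{Usable Rules}

\begin{definition}[Usable rules]\label{df:ur}
Let $C$ be a static recursion component of $R$. The set $\U_0(C)$ of
\emph{reachable rules} is the least subset of $R$ that contains $l\to r\in R$
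whenever $top(l)$ occurs in a right-hand side of $C\cup\U_0(C)$. The
\emph{usable rules} are
\[\U(C)=\begin{cases}
\U_0(C)&\text{if both sides of all members of $C\cup\U_0(C)$ are patterns,}\\
R&\text{otherwise.}
\end{cases}\]
For each basic type $\alpha$ we take a new symbol
$\sym{c}:\alpha\to\alpha\to\alpha$. The HRS $C_e$ consists of the rules
$\sym{c}(x,y)\to x$ and $\sym{c}(x,y)\to y$ at all basic types.
\end{definition}

Definition 5.2 of \cite{SKB11} differs in that it tests only the right-hand
sides of $C$. The two definitions agree on the components to which that paper
applies usable rules.

\begin{theorem}\label{th:ur}
Let $R$ be a finitely branching HRS, $C$ a static recursion component of $R$,
and $\U(C)$ as in Definition \ref{df:ur}. If a reduction pair $(\gtrsim,>)$
satisfies
\[\U(C)\cup C_e\subseteq{\gtrsim},\qquad
C\subseteq{\gtrsim}\cup{>},\qquad C\cap{>}\neq\emptyset,\]
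then $C$ is non-looping.
\end{theorem}

We do not assume that $R$ is PFP. That property is needed only afterwards, to
infer termination of $R$ from the non-loopingness of its components.

\begin{example}
The usable rules of $C_{\sym{alt}}$ are the two rules for $\sym{tl}$. These
rules and those of $C_e$ never increase the number of occurrences of
$\sym{cons}$ in a term, while the pair removes one. By Lemma \ref{lm:pair} and
Theorem \ref{th:ur}, $C_{\sym{alt}}$ is non-looping. The subterm $F(X)$ in the
last rule of $R_{\sym{alt}}$ does no harm, since that rule is not reachable.
\end{example}

We turn to the proof. Until its last step we assume that $\U(C)\neq R$, so that
both sides of all members of $C\cup\U(C)$ are patterns. Put
\[S=\U(C)\cup C_e,\qquad
\Delta=\{top(l)\mid l\to r\in R\setminus\U(C)\}.\]
By the definition of $\U_0(C)$, no symbol of $\Delta$ occurs in a right-hand
side of $C\cup\U(C)$. For terms of one basic type, we write $[t_0]=t_0$ and
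$[t_0,\ldots,t_k]=\sym{c}(t_0,[t_1,\ldots,t_k])$. Such a list reduces by $C_e$
to each of its entries.

We first sort the successors of a term $t$. Each successor $t'$ satisfies
$FV(t')\subseteq FV(t)$, since renaming an additional variable would produce
infinitely many successors. So if $\ol{x_m}$ lists $FV(t)$ in order of first
occurrence in $t$, then $\lambda\ol{x_m}.t'$ is closed. Fix a total order on
closed terms, and let $\suc(t)$ be the sequence of the successors $t'$ of $t$,
sorted by the key $\lambda\ol{x_m}.t'$. A renaming $\rho$ of $t$ renames
$\ol{x_m}$ and $t'$ alike, and so leaves the keys unchanged. Hence
\begin{equation}\label{eq:suc}
\suc(t\rho)=\suc(t)\rho .
\end{equation}

\begin{lemma}\label{lm:I}
The following equations define a type-preserving map $I$ on terminating terms
modulo $\alpha$-equivalence:
\begin{align*}
I(\lambda x.t)&\equiv\lambda x.I(t),\\
I(a(\ol{t_n}))&\equiv a(\ol{I(t_n)})&&\text{if }a\notin\Delta,\\
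I(a(\ol{t_n}))&\equiv[\,a(\ol{I(t_n)}),I(s_1),\ldots,I(s_k)\,]
 &&\text{if }a\in\Delta,
\end{align*}
where $(s_1,\ldots,s_k)=\suc(a(\ol{t_n}))$.
\end{lemma}

\begin{proof}
By K\"onig's lemma, a terminating term has a longest reduction. We use
recursion on its length and then on the size of the term. Neither changes under
renaming. Along the recursion we maintain
\[FV(I(t))\subseteq FV(t),\qquad I(t\rho)\equiv I(t)\rho
 \quad\text{for all renamings }\rho.\]
Each equation inherits these properties from its recursive calls, the third one
by $FV(s_j)\subseteq FV(a(\ol{t_n}))$ and (\ref{eq:suc}). They make the first
equation independent of the name $x$: if $y\notin FV(t)$ and $\rho$ swaps $x$
and $y$, then
$\lambda y.I(t\rho)\equiv\lambda y.(I(t)\rho)\equiv\lambda x.I(t)$.
\end{proof}

For a substitution $\theta$, let $X\theta^I$ be $I(X\theta)$ if $X\theta$ is
terminating, and $X\theta$ otherwise.

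\begin{lemma}\label{lm:pattern}
If $p$ is a pattern and $p\theta\da$ is terminating, then
$I(p\theta\da)\red{C_e}{*}p\theta^I\da$. If moreover $p$ contains no symbol of
$\Delta$, then $I(p\theta\da)\equiv p\theta^I\da$.
\end{lemma}

\begin{proof}
Choose the bound variables of $p$ fresh for $\theta$ and $\theta^I$. We prove
both claims by induction on the subterms $q$ of $p$, regarding applications of
free variables of $p$ as leaves. Each $q\theta\da$ is then a subterm of
$p\theta\da$, hence terminating.
\begin{itemize}
\item Case $q\equiv X(\ol{x_n})$ with $X\in FV(p)$. The $x_i$ are distinct and
 fresh, so by $\alpha$-conversion we can write
 $X\theta\equiv\lambda\ol{x_n}.w$ with these very variables. Then
 $q\theta\da\equiv w$ and $X\theta^I\equiv\lambda\ol{x_n}.I(w)$, so
 $q\theta^I\da\equiv I(w)$.
\item Case $q\equiv\lambda x.q'$. Apply the induction hypothesis under the
 binder.
\item Case $q\equiv a(\ol{q_n})$ with $a$ a function symbol or a variable bound
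 in $p$. The term $I(q\theta\da)$ equals $a(\ol{I(q_n\theta\da)})$ if
 $a\notin\Delta$, and reduces to it by $C_e$ if $a\in\Delta$. Apply the
 induction hypothesis to the arguments.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lm:step}
If $s$ is terminating and $s\red{R}{}t$, then $I(s)\red{S}{*}I(t)$.
\end{lemma}

\begin{proof}
By induction on $s$.
\begin{itemize}
\item Case $s\equiv a(\ol{s_n})$ with $a\in\Delta$. Then $I(t)$ is an entry of
 the list $I(s)$.
\item Case $s\equiv l\theta\da$ and $t\equiv r\theta\da$ with $l\to r\in R$ and
 $top(l)\notin\Delta$. The rule is usable, so Lemma \ref{lm:pattern} gives
 $I(s)\red{C_e}{*}l\theta^I\da\red{\U(C)}{}r\theta^I\da\equiv I(t)$.
\item Otherwise the step takes place in the body of an abstraction, or in an
 argument of a top symbol outside $\Delta$. As $I$ commutes with both, the
 induction hypothesis applies.\qedhere
\end{itemize}
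\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ur}]
Suppose that the pairs $u_i\to v_i$ and the substitutions $\theta_i$ form an
infinite chain of $C$ using each pair infinitely often. We claim that the same
pairs form a $(\U(C)\cup C_e)$-run. If $\U(C)=R$, the chain is one already.
Otherwise, Lemmas \ref{lm:pattern} and \ref{lm:step} give
\[v_i\theta_i^I\da\;\equiv\;I(v_i\theta_i\da)
 \;\red{S}{*}\;I(u_{i+1}\theta_{i+1}\da)
 \;\red{C_e}{*}\;u_{i+1}\theta_{i+1}^I\da .\]
Every rewrite step of this run lies in $\gtrsim$, every instantiated pair lies
in ${\gtrsim}\cup{>}$, and infinitely many of the latter lie in $>$. Absorb the
$\gtrsim$-steps into the next $>$-step or into the previous one, according to
which compatibility condition holds. This leaves an infinite $>$-sequence, a
contradiction.
\end{proof}

The choice of keys matters. With the rules $\sym{g}(X,Y)\to X$ and
$\sym{g}(X,Y)\to Y$ and $\sym{g}\in\Delta$, the terms $\sym{g}(x,y)$ and
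$\sym{g}(y,x)$ have the same set of successors. Sorting this set by a fixed
order on open terms, as in \cite{SKB11}, gives both the same list. The
$\alpha$-equivalent terms $\lambda xy.\sym{g}(x,y)$ and
$\lambda yx.\sym{g}(y,x)$ then receive inequivalent interpretations, and the
permutation lemma \cite[Lemma 5.8]{SKB11} fails.

\section{Necessity of the Pattern Condition}

This section is not needed for the proof above. It explains why the statement
had to change. Each example gives a finitely branching PFP-HRS with a component
$C$ such that
\begin{itemize}
\item the right-hand sides of $C$ are patterns, so that the usable rules in the
 sense of \cite{SKB11} are $\U_0(C)$;
\item $C$ is looping;
\item $C$ has no infinite $(\U_0(C)\cup C_e)$-run.
\end{itemize}
By Lemma \ref{lm:pair}, each of them refutes \cite[Theorem 5.3]{SKB11}. We use
one basic type $o$, with constructors $0:o$ and $\sym{s}:o\to o$.

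In the first example, the only non-pattern is the right-hand side of a
reachable rule.

\begin{example}\label{ex:right}
Let $F$ have type $o\to o$, and consider
\[\left\{\begin{array}{rcl}
\sym{d}(0)&\to&0\\
\sym{d}(\sym{s}(X))&\to&\sym{s}(\sym{s}(\sym{d}(X)))\\
\sym{ap}(F,Y)&\to&\sym{b}(F(Y))\\
\sym{f}(F,Y,Z,\sym{b}(Z))&\to&
 \sym{f}(F,\sym{s}(Y),\sym{s}(\sym{s}(Z)),\sym{ap}(F,\sym{s}(Y)))
\end{array}\right.\]
Let $C$ consist of the last rule with both occurrences of $\sym{f}$ marked.
Then $\U_0(C)$ contains only the rule for $\sym{ap}$.

\emph{The component is looping.} The term $\sym{d}(t)$ is terminating whenever
$t$ is, by induction on the longest reduction and the size of $t$. So
$\lambda x.\sym{d}(x)$ is strongly computable. Since $\sym{d}$ doubles numerals,
the substitutions
$\{F\mapsto\lambda x.\sym{d}(x),\ Y\mapsto\sym{s}^n(0),\
Z\mapsto\sym{s}^{2n}(0)\}$, $n\ge0$, give an infinite chain.

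\emph{There is no infinite $(\U_0(C)\cup C_e)$-run.} Define the weight of a term
of type $o$ by $w(\sym{s}(t))=w(t)+1$, $w(\sym{c}(t,u))=\max(w(t),w(u))$, and
$w(t)=0$ for all other top symbols. Steps of $\U_0(C)\cup C_e$ do not increase
the weight. Induction on $t$ gives $w(t\{x\mapsto u\})\le w(t)+w(u)$ for $x:o$.

Suppose that the $n$-th substitution of an infinite run maps $F,Y,Z$ to
$\lambda x.t_n,y_n,z_n$. The first three arguments show that
$w(t_n)\le w(t_0)$, that $w(y_n)\le w(y_0)+n$, and that $z_n$ begins with $2n$
symbols $\sym{s}$. In the fourth argument,
$\sym{ap}(\lambda x.t_n,\sym{s}(y_n))$ reduces to $\sym{b}(z_{n+1})$. So
$z_{n+1}$ is a reduct of $t'\{x\mapsto y'\}$ for some reducts $t'$ of $t_n$ and
$y'$ of $\sym{s}(y_n)$. Therefore
\[2n+2\le w(z_{n+1})\le w(t_0)+w(y_0)+n+1,\]
which fails for large $n$.
\end{example}

In the second example no rule is reachable, and the only non-pattern in the
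component is a left-hand side.

\begin{example}\label{ex:left}
Let $G$ have type $o\to o$, let $F,F',y$ have type $(o\to o)\to o$, and let
$\mathit{id}=\lambda w.w$. Consider the rules
\[\sym{g}(G,G^n(0))\to G^i(0)\qquad\text{for all }0\le i\le n,\]
together with
\begin{align*}
\sym{f}(Z,F(\mathit{id}),F,F',F'(\sym{s}),M,N)
 &\to\sym{f}(Z,Z,F,F,\sym{s}(M),\sym{s}(M),N),\\
\sym{f}(Z,Z',F,F',N,N,N)
 &\to\sym{h}(\lambda y.\sym{f}(Z,Z,y,y,0,0,\sym{s}(N))).
\end{align*}
Every free variable of a right-hand side is an argument of the left-hand side.
So the system is PFP, and each rule yields at most one successor at each
position. The rules for $\sym{g}$ together yield finitely many. Indeed, if the
value of $G$ is $\mathit{id}$ or a constant function, then $G^i(0)$ takes at
most two values. Otherwise the size of $G^n(0)$ increases strictly with $n$, so
at most one $n$ matches. Hence the system is finitely branching.

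Let $C$ consist of the pairs
\begin{align*}
\sym{f}^\sharp(Z,F(\mathit{id}),F,F',F'(\sym{s}),M,N)
 &\to\sym{f}^\sharp(Z,Z,F,F,\sym{s}(M),\sym{s}(M),N),\tag{A}\\
\sym{f}^\sharp(Z,Z',F,F',N,N,N)
 &\to\sym{f}^\sharp(Z,Z,y,y,0,0,\sym{s}(N)).\tag{B}
\end{align*}
Then $\U_0(C)=\emptyset$. Informally, (B) guesses a function, and repeated uses
of (A) check that it has many reducts although its value at $\mathit{id}$ is
small.

\emph{The set $C$ is a looping component.} Put $z=\sym{g}(\mathit{id},0)$ and
$\varphi_n=\lambda x.\sym{g}(x,x^n(0))$, so that
$\varphi_n(\mathit{id})\da\equiv z$. For $i\le n$ let
\[T_{n,i}=\sym{f}^\sharp(z,z,\varphi_n,\varphi_n,
 \sym{s}^i(0),\sym{s}^i(0),\sym{s}^n(0)).\]
If $i<n$, rewrite the fourth argument of $T_{n,i}$ to $\lambda x.x^i(0)$; then
(A) leads to $T_{n,i+1}$. From $T_{n,n}$, the pair (B) with
$y\mapsto\varphi_{n+1}$ leads to $T_{n+1,0}$. This run uses both pairs
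infinitely often.

To see that it is a chain, let $u:o\to o$ be strongly computable. Then $u$ and
all $u^j(0)\da$ are terminating. An infinite reduction of
$\sym{g}(u,u^n(0)\da)$ would therefore contain a step at the root. By
Proposition \ref{pr:subst}, the first such step would produce a reduct of some
$u^j(0)\da$, which is terminating. So $\varphi_n$ and $\lambda x.x^i(0)$ are
strongly computable, and so is $z$, by taking $u=\mathit{id}$. The numerals are
normal forms.

\emph{There is no infinite $C_e$-run.} Suppose there is one, with substitutions
$\theta_j$, and let $m$ be the number of occurrences of $\sym{c}$ in
$Z\theta_0$. If (A) is used at an index $j\ge1$, then
$F(\mathit{id})\theta_j\da$ is a $C_e$-reduct of $Z\theta_0$, so it has at most
$m$ occurrences of $\sym{c}$. The same holds for $F\theta_j$, because
application to $\mathit{id}$ deletes only the abstracted variable. Thus
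$F\theta_j$ has at most $3^m$ $C_e$-reducts: each $\sym{c}$ is kept, projected
to the left, or projected to the right. As long as (A) is repeated, all later
values of $F'$ are among these reducts. Consequently:
\begin{quote}
$(*)$ In a block of consecutive uses of (A) starting at an index $j\ge1$, the
fifth arguments of the instantiated left-hand sides after the first take at
most $3^m$ values.
\end{quote}
At index $j+i$ of such a block, the fifth and sixth arguments begin with at
least $i$ symbols $\sym{s}$. By $(*)$ the block is finite, so (B) is used
infinitely often. After its $n$-th use, the last argument always begins with at
least $n$ symbols $\sym{s}$, while the fifth and sixth run through the normal
forms $0,\sym{s}(0),\sym{s}^2(0),\ldots$ until (B) is used again. That use
requires these three arguments to be equal. It is therefore preceded by at
least $n$ consecutive uses of (A) with pairwise distinct fifth arguments. For
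$n>3^m+1$ this contradicts $(*)$.
\end{example}

\section{Conclusion}

Usable rules are sound for a finitely branching HRS when the component and its
reachable rules consist of patterns. Once successors are sorted independently
of variable names, the proof is the first-order one with an additional use of
$\alpha$-conversion. It relies on strong computability only for the termination
of the terms in a chain.

Example \ref{ex:right} shows that the condition on right-hand sides cannot be
dropped even for finite second-order systems. Example \ref{ex:left}, on the
other hand, uses infinitely many rules and free variables that take functions
as arguments. We leave open whether the condition on left-hand sides can be
dropped for finite PFP systems, or for second-order ones.

\end{document}
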